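# Discretization Reverses the Asymmetric Maximum-Margin Bias of Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunin, Yamamura, Ma and Ganguli showed that gradient flow on a normalized network maximizes the margin under a constraint on the last layer alone. They left open whether a finite step size or minibatch noise changes this. We show that both change it at leading order once some training input occurs with more than one label, as in next-token prediction. For smooth normalized networks of any depth, constant-step gradient descent with a vanishing perturbation approaches KKT points of a different problem: minimize the norm of *all* parameters, subject to sharpness at most $2/\eta$. For plain SGD on networks whose only unnormalized parameter is a temperature, the asymmetry is *reversed* if the labels of each input are equally frequent: only the hidden layers are penalized. If they are not equally frequent, the margin drops out of the bias altogether. The results hold over an infinite horizon at a fixed step size. They require a start in the terminal phase and regularity along the trajectory, but no assumption that the normalized parameters converge.

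## 1 Introduction

Maximum-margin theorems are our most precise account of why gradient methods prefer one interpolating classifier to another. Kunin et al. (2023) extended them to quasi-homogeneous networks and found that the bias is asymmetric. In a normalized network with last layer $w$ and scale-invariant hidden weights $u$, gradient flow minimizes the norm of $w$ and ignores that of $u$. They also noted that gradient flow conserves the norm of $u$ while every discrete step increases it. Their first open problem is whether their theorem survives for gradient descent (GD) and stochastic gradient descent (SGD).

We show that it does not when the data contain an *ambiguous* input, meaning one that occurs with several labels. The last layer still diverges in order to suppress the labels that never occur. This sharpens the loss at the ambiguous inputs without bound, so every step size eventually becomes a large one. The hidden weights are then forced to grow, and their growth rate determines the implicit bias.

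| Dynamics | $\lvert w\rvert$ | $\lvert u\rvert$ | Minimized | Constraints |
|---|---|---|---|---|
| Gradient flow (Kunin et al., unambiguous data) | diverges | constant | $\lvert w\rvert^2$ | margins $\ge1$ |
| GD (Theorem 4.1) | $\log t$ | $\log t$ | $\lvert w\rvert^2+\lvert u\rvert^2$ | margins $\ge 1$, sharpness $\le2/\eta$ |
| SGD, uniform labels (Theorem 5.1) | $\log t$ | $t^{1/4}\sqrt{\log t}$ | $\lvert u\rvert^2$ | margins $\ge1$, Hessian trace $\le1$ |
| SGD, non-uniform labels (Theorem 5.1) | $t^{1/6}$ | $t^{1/3}$ | Hessian trace at unit scale | none on the margins |

## 2 Background and Related Work

**Maximum-margin bias.** Soudry et al. (2018) treated linear models, Lyu and Li (2020) homogeneous networks, and Kunin et al. (2023) quasi-homogeneous networks. Cai et al. (2025) analyze GD on near-homogeneous networks, a class that excludes normalization layers. Cao et al. (2023) study linear models with batch normalization. For linear predictors, Ji and Telgarsky (2019) allow non-separable data and Thrampoulidis (2024) allows next-token data. We borrow their splitting of the logits into a convergent and a divergent part. In all these results the limiting problem is independent of the step size. Tarmoun et al. (2026) find a step-size-dependent bias, but a transient one.

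**Edge of stability.** Cohen et al. (2021) observed that the sharpness hovers at $2/\eta$. The picture of GD as a flow constrained to the stable set is due to Damian et al. (2023), and its version for several eigenvalues to Cohen et al. (2025); see also Berthier (2026). Arora et al. (2022) and Lyu et al. (2022) prove sharpness reduction for normalized GD and for GD with weight decay, in small-step limits. MacDonald et al. (2025) treat least squares of codimension one at a fixed step. Matveev et al. (2025) document a conflict between the norm and sharpness biases. Theorem 4.1 identifies how that conflict is resolved in a normalized classifier.

**Noise-induced drift.** Label noise moves SGD toward a small Hessian trace as the step size vanishes (Blanc et al., 2020; Li et al., 2022). The growth of scale-invariant weights lowers their effective step size (Arora et al., 2019). Theorem 5.1 determines how these two effects compete with margin maximization as $t\to\infty$.

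**Tools.** We adapt the coupling argument of Jin et al. (2017), the Moreau envelope method of Davis and Drusvyatskiy (2019), and the use of Sard's theorem in Benaïm et al. (2005) and Barbet et al. (2013).

## 3 Normalized Models on Ambiguous Data

Throughout, $|\cdot|$ is the Euclidean or operator norm.

**Definition 3.1 (Normalized model).** A vector of logits $f(x;\theta)$, with $\theta=(w,u)$ and $u=(u_1,\dots,u_L)$, is *normalized* if
$$f(x;\,aw,\,c_1u_1,\dots,c_Lu_L)=a\,f(x;\theta)\qquad\text{for all }a,c_1,\dots,c_L>0.$$
The *shape* of $\theta$ is the point $(w/|w|,\,u_1/|u_1|,\dots,u_L/|u_L|)$ in a product of spheres.

**Examples.** The definition covers a linear layer on top of any stack of weight-normalized layers, or of layers followed by layer or full-batch normalization without affine parameters. If the last layer is normalized or frozen and is multiplied by a learned inverse temperature, then $w$ is a scalar.

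**Data and loss.** The distinct inputs $x_i$ have frequencies $\omega_i>0$ and label distributions $\pi_i$ with supports $A_i$. After subtracting the entropy, the cross-entropy is
$$\mathcal L(\theta)=\sum_i\omega_i\,\mathrm{KL}\big(\pi_i\,\|\,\mathrm{softmax}f(x_i;\theta)\big).$$
Fix $y_i\in A_i$ and define the *log-odds* and the *margins* by
$$r_{ic}=f_c(x_i)-f_{y_i}(x_i)\quad(c\in A_i),\qquad q_{ic}=f_{y_i}(x_i)-f_c(x_i)\quad(c\notin A_i).$$
Let $r$ collect the $r_{ic}$ with $c\ne y_i$. List the margins as $q_j$, and put $q_{\min}=\min_jq_j$.

The loss restricted to the supports is a strictly convex function of $r$. It vanishes at one point $r^*$, where its Hessian is $D\succ0$. Set $g=D^{1/2}r$, $g^*=D^{1/2}r^*$ and $z=g-g^*$. Then
$$\mathcal L=\psi(z)+E,\qquad \psi(z)=\tfrac12|z|^2+O(|z|^3),\qquad E=\sum_i\omega_i\log\Big(1+\frac{\sum_{c\notin A_i}e^{-q_{ic}}}{\sum_{c\in A_i}e^{r_{ic}}}\Big).$$
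We have $g^*=0$ exactly when every $\pi_i$ is uniform on its support.

**Sharpness.** Let $J=\partial g$ and $G=JJ^\top=G_w+G_u$, split according to the columns of $J$. As the loss vanishes, $\nabla^2\mathcal L$ approaches $J^\top J$, which has the same nonzero eigenvalues as $G$. The matrix $G_w$ depends only on the shape. The contribution of $u_l$ to $G_u$ is $|w|^2/|u_l|^2$ times a function of the shape.

## 4 Gradient Descent Restores the Symmetry

Fix $\eta>0$. We make the following assumptions.

- **A1** (*Normalization*). The model is normalized.
- **A2** (*Partial ambiguity*). Some input has at least two labels, and some input lacks some label.
- **A3** (*Regularity*). $\mathcal K$ is a compact set of shapes near which $f$ is smooth. On $\mathcal K$, the matrix $J$ has full row rank, $\partial_{u_l}g\ne0$ for each $l$, and $\eta G_w\prec2I$.

The last condition says that the step size is stable for the last layer alone. For a linear layer on features of norm at most one, $\eta<4$ suffices. We study
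$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)+e^{-|\theta_t|^2}\zeta_t,\tag{GD}$$
where the $\zeta_t$ are independent and uniform on the unit ball. The perturbation will decay faster than any power of $t$. Its only role is to exclude trajectories that stay exactly balanced on an unstable configuration.

The limiting problem is
$$\text{minimize }\ \tfrac12|w|^2+\tfrac12|u|^2\quad\text{subject to}\quad q_j\ge1,\quad r=0,\quad \eta G\preceq2I.\tag{$P_\eta$}$$
A feasible $\theta$ is a *KKT point* if
$$\theta=\sum_j\mu_j\nabla q_j+J^\top\lambda-\nabla\langle Z,G\rangle$$
for some $\mu_j\ge0$, $\lambda$ and $Z\succeq0$ with $\mu_j(q_j-1)=0$ and $\langle Z,2I-\eta G\rangle=0$. Write $\gamma(\theta)=q_{\min}(\theta)/|\theta|$, and let $t_*$ be the first time the shape leaves $\mathcal K$.

**Theorem 4.1 (Stable maximum margin).** *Assume A1–A3 and fix $\gamma_0>0$. There are $C$ and $\rho_*$ with the following property. Let $\theta_0$ have its shape in $\mathcal K$ and satisfy*
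$$|\theta_0|\ge\rho_*,\qquad\mathcal L(\theta_0)\le e^{-\gamma_0|\theta_0|},\qquad\eta G(\theta_0)\preceq2I.$$
*Then, with probability at least $1-e^{-|\theta_0|}$:*

*(a) $\gamma(\theta_t)\ge\gamma(\theta_s)-C/|\theta_s|$ for all $s\le t<t_*$.*

*(b) $t_*=\infty$, provided that no feasible point of $(P_\eta)$ of norm at most $1/\gamma_0$ has its shape on the boundary of $\mathcal K$.*

*(c) If $t_*=\infty$, then $\mathcal L(\theta_t)\to0$ and $\gamma(\theta_t)$ has a positive limit. Moreover*
$$|w_t|\asymp|u_{l,t}|\asymp\log t\quad\text{for every }l,\qquad\lambda_{\max}\big(\nabla^2\mathcal L(\theta_t)\big)\to2/\eta,$$
*and every limit point of $\theta_t/q_{\min}(\theta_t)$ is a KKT point of $(P_\eta)$.*

The initial condition plays the role of the usual separability assumption. The condition in (b) is automatic when $f=w\,h(x;u/|u|)$ with $w$ scalar, $h$ is any smooth network, and $0$ is a regular value of $r$ on the sphere. In that case take $\mathcal K$ to be a thin neighborhood of $\{r=0\}$. Every $\eta$ and $\gamma_0$ is then allowed.

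**Significance.** The scale of $u$ does not affect the classifier, so it can be eliminated from $(P_\eta)$. Twice the objective becomes
$$|w|^2+\eta\,\lambda_{\max}\big((2I-\eta G_w)^{-1}\,|u|^2G_u\big).$$
The first term is the asymmetric objective of Kunin et al. The second is a scale-free penalty on the sensitivity of the logits to the hidden weights, with strength set by the step size. The theorem also shows that GD reaches the edge of stability and stays there, whatever the number of eigenvalues at the threshold.

**Intuition.** A normalized model is quasi-homogeneous with rate $1$ for $w$ and *any* rate for $u$. Gradient flow selects rate $0$. Along a characteristic curve with rate below $1$, the matrix $G_u$ diverges, so GD cannot follow that curve. It selects rate $1$, the smallest stable one, and so $u$ joins the highest-rate parameters.

**Proof sketch.** We split the iterate into a center on $\{z=0\}$ and an oscillation. Up to the margin force, a corrected squared distance to any nearby strictly stable point decreases (Lemma A.2). Hence oscillations cannot run away, while the perturbation keeps the center from remaining unstable (Lemmas A.4 and A.5). The same inequality shows that a Moreau envelope of the margin over the stable set, divided by the norm, increases up to summable errors (Lemma A.6). Its increments control the KKT residual.

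## 5 Stochastic Gradient Descent Reverses the Asymmetry

We now consider plain SGD with constant step size $\eta$. Each step uses $B$ independent training examples, and nothing is added to the update. We replace A3 by the following.

- **A4** (*Temperature head*). The parameter $w$ is a positive scalar. Put $\hat g=g(1,\cdot)$ and $\hat q_j=q_j(1,\cdot)$. The set $\mathcal K$ is a compact set of unit vectors near which the model is smooth, $\partial\hat g$ has full row rank, and all $\hat q_j>0$.

Let $\hat u=u/|u|$, and let $t_*$ be the first time $\hat u_t\notin\mathcal K$. Define
$$\mathcal M=\{p:|p|=1,\ \hat g(p)=0\},\qquad\phi=\mathrm{tr}(\partial\hat g\,\partial\hat g^\top).$$
There are two cases.

- **Case U.** Every $\pi_i$ is uniform on its support. Put $F_j=\log\hat q_j-\frac12\log\phi$.
- **Case N.** Some $\pi_i$ is not. Put $F_j=-\frac12\log\phi$ for all $j$.

Let $F=\min_jF_j$. A point of $\mathcal M$ is *critical* if $0$ is a convex combination of the gradients along $\mathcal M$ of those $F_j$ that attain the minimum.

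**Theorem 5.1 (Implicit bias of SGD).** *Assume A1, A2 and A4. Fix $\eta>0$, $B\ge1$ and $\kappa\in(0,1)$. Let $|u_0|$ be sufficiently large, $\hat u_0\in\mathcal K$ and $\mathcal L(\theta_0)\le|u_0|^{-2}$. Suppose that $w_0\le\log^2|u_0|$ in Case U, and that $\kappa\le w_0^2/|u_0|\le1/\kappa$ in Case N. Then, with probability at least $1-1/|u_0|$:*

*(a) $\mathcal L(\theta_t)\le\kappa$ and $F(\hat u_t)\ge F(\hat u_s)-\kappa$ for all $s\le t<t_*$.*

*(b) $t_*=\infty$, provided that $F\le F(\hat u_0)-2\kappa$ on $\mathcal M\cap\partial\mathcal K$.*

*(c) If $t_*=\infty$, then $\mathcal L(\theta_t)\to0$ and every limit point of $\hat u_t$ is critical. The growth rates are*
$$w_t\asymp\log t,\quad|u_t|\asymp t^{1/4}\sqrt{\log t}\quad\text{(U)},\qquad\qquad w_t\asymp t^{1/6},\quad|u_t|\asymp t^{1/3}\quad\text{(N)}.$$

**Significance.** On $\{r=0\}$ we have $\mathrm{tr}\,G=w^2\phi(\hat u)/|u|^2$. So in Case U, maximizing $F$ is the problem
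$$\text{minimize }\ \tfrac12|u|^2\quad\text{subject to}\quad q_j\ge1,\quad r=0,\quad\mathrm{tr}\,G\le1,$$
with the two scales eliminated. The one norm that gradient flow minimizes is now absent, for every step size and batch size. In Case N the function $F$ does not involve the margins at all.

**Intuition.** Minibatch noise at an ambiguous input never vanishes, and it acts as a penalty on
$$\mathrm{tr}\,G=|g^*|^2/w^2+w^2\phi/|u|^2.$$
If $g^*=0$, this penalty holds $w$ down until the margin force balances it, and both forces shape the classifier. If $g^*\neq0$, the first term drives $w$ up polynomially. The margin force is then exponentially smaller than the noise-induced drift. Appendix B makes this rigorous.

## 6 Discretization Changes the Classifier and Can Destroy Robustness

Consider the binary classifier on $\mathbb R^3$ with logit
$$w\,\big(p_1x_1+p_2x_2+(2+p_2)\,p_3x_3\big),\qquad p=u/|u|,\quad w>0.$$
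The input $e_1$ is always positive. The input $e_3$ has frequency $\omega$ and is positive with probability $\pi\in(0,1)$, so $D=\omega\pi(1-\pi)$. On $\mathcal M$ we have $p=(\cos\varphi,\sin\varphi,0)$ and $\phi=D(2+\sin\varphi)^2$. The *robustness*, meaning the distance from $e_1$ to the decision boundary, is $\cos\varphi$. With the initial conditions and probabilities of the two theorems, we obtain four different answers.

- **The asymmetric objective** $w^2=1/\cos^2\varphi$ selects $\varphi=0$.
- **GD** minimizes $(1+\eta\phi/2)/\cos^2\varphi$. The only KKT point has $y=\sin\varphi\in(-\frac12,0)$ solving $y+\frac{\eta D}2(2+y)(1+2y)=0$. The limiting boundary turns continuously from $0$ to $-\pi/6$ as $\eta$ goes from $0$ to $\infty$.
- **SGD with equally frequent labels** maximizes $\cos\varphi/(2+\sin\varphi)$. It converges to $\varphi=-\pi/6$ for every $\eta$ and $B$.
- **SGD with unequal frequencies** has no critical point with $\cos\varphi>0$. It must therefore leave $\{p_1\ge\varepsilon\}$, for any $\varepsilon>0$, once the initial norm is large enough. Even from the optimally robust classifier, SGD reduces the robustness to about $\varepsilon$ while the loss stays near its infimum.

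## 7 Conclusion

On ambiguous data, the implicit bias of a normalized network depends on the discretization at leading order. Several restrictions remain.

**Regularity and initialization.** We require smooth activations and a start in the terminal phase. For a general network we do not exclude an approach to a singularity of a normalization layer or to a point where $J$ loses rank. We characterize limit points, which gives convergence when the KKT points are isolated.

**Unperturbed descent.** We do not know whether the perturbation in (GD) can be dropped for almost every initialization.

**General heads under SGD.** With a full linear head, the noise in the logits does not vanish. Theorem 5.1 does not cover this case.

## A Proof of Theorem 4.1

Constants $c,C>0$ depend only on the model, the data, $\eta$, $\mathcal K$ and $\gamma_0$. The threshold $\rho_*$ is large in terms of them. A prime denotes the next iterate.

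**Uniform bounds.** Let $\mathcal R$ be the cone of points with shape in $\mathcal K$, $\gamma\ge\gamma_0/2$ and $\eta|G|\le3$. On $\mathcal R$ we have $q_{\min}\le C|w|$ and $|G|\ge c|w|^2/|u_l|^2$. Hence $|w|\asymp|u_l|\asymp|\theta|$, and the unit vectors of $\mathcal R$ form a compact set. All points below lie within $c|\theta|$ of $\mathcal R$. There, by homogeneity,
$$|\partial^kf|\le C_k|\theta|^{1-k},\qquad G\succeq cI,\qquad\eta G_w\preceq(2-c)I.$$

Let $Q=-\log E$. Where $|z|\le1$, differentiating the formula for $E$ gives $Q=q_{\min}+O(1)$, $|\nabla^2Q|\le C$, and
$$\nabla Q=\sum_j\mu_j\nabla q_j+J^\top\lambda,\qquad0\le\mu_j\le Ce^{-(q_j-q_{\min})},\quad\sum_j\mu_j=1+O(E),\quad|\lambda|\le C.\tag{1}$$
Euler's identity then gives $\langle\nabla Q,\theta\rangle=q_{\min}+O(1)$.

**Coordinates.** Let $\Pi$ be the nearest-point projection onto $\Gamma=\{z=0\}$. Put
$$m=\Pi(\theta),\qquad\xi=\theta-m,\qquad\rho=|m|,\qquad Y(p)=2I-\eta G(p),\qquad Y=Y(m),$$
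and let $P$ be the tangent projector at $m$. Rescaling by $\rho$ shows that $|\xi|\asymp|z|$, $\partial\Pi=P+O(|\xi|/\rho)$ and $|\partial^2\Pi|\le C/\rho$. With $\epsilon=\eta E(\theta)$, the update is
$$\theta'=\theta-\eta J(\theta)^\top\nabla\psi(z)+v,\qquad v=\epsilon\big(\nabla Q+O(\rho^{-3})\big),\qquad e^{-C\rho}\le\epsilon\le e^{-c\rho}.$$

**Lemma A.1 (One step).** *If $|z|\le1/\rho$, then*
$$m'-m=Pv-\tfrac{\eta^2}4P\nabla(z^\top Gz)+O\Big(\tfrac{|z||Yz|+|z|^3+|v|(|z|+|v|)}\rho\Big),\tag{2}$$
$$\rho'-\rho=\epsilon\big(\gamma(\theta)+O(1/\rho)\big)+O(|z|^2/\rho^2),\tag{3}$$
$$z'=(Y-I)z+\Omega_m(z)+O(|z|^3+|v|).\tag{4}$$
*In (2) the gradient is taken at $m$ with $z$ frozen. The map $\Omega_m$ is quadratic, with coefficients bounded and Lipschitz in $m$.*

*Proof.* Write
$$\theta'=\big(\theta-\eta J(m)^\top\nabla\psi\big)+\beta,\qquad\beta=v-\eta\big(J(\theta)-J(m)\big)^\top\nabla\psi.$$
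The first summand projects to $m$, and $|\beta|\le|v|+C|z|^2/\rho$. Thus
$$m'-m=P\beta+O\big((|z|+|\beta|)|\beta|/\rho\big).$$
For a unit tangent vector $\tau$,
$$\langle\tau,\beta-v\rangle=-\eta z^\top\partial^2g[\tau,\xi]+O(|z|^3/\rho).$$
Now $\xi=J^\top G^{-1}z+O(|z|^2/\rho)$ and $G^{-1}z=\frac\eta2z+\frac12G^{-1}Yz$. Also $z^\top\partial^2g[\tau,J^\top z]=\frac12z^\top\partial G[\tau]z$. This gives (2).

Homogeneity gives $J(m)m=g^*$, so $|m-Pm|\le C$. It also gives $\partial^2g(m)[m,\cdot]=0$, so $(J(\theta)-J(m))m=O(|z|^2/\rho)$. Therefore
$$\langle m,m'-m\rangle=\langle m,v\rangle+O(|v|+|z|^2/\rho),$$
and (3) follows from Euler's identity for $Q$.

For $v=0$, the vector $z'$ is a smooth function of $(m,z)$ with bounded derivatives. Its linear part in $z$ is $I-\eta G(m)$. Taylor's theorem gives (4). ∎

We next remove the quadratic term in (4). Suppose $Y\succeq-(2/\rho)I$, and put $T=Y-I$. Define a cubic form $K_m$ by
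$$K_m(z)-K_m(Tz)=2\langle Tz,\Omega_m(z)\rangle.$$
In an eigenbasis of $T$, the left side multiplies each monomial by $1-t_1t_2t_3$, where $t_i\in[-1-2/\rho,\,1-c]$. A positive product of three numbers has a positive factor, so $1-t_1t_2t_3\ge c/2$. Hence $K_m$ exists, with coefficients bounded and Lipschitz in $m$. For $p\in\Gamma$, put
$$V_p(\theta)=|m-p|^2+\tfrac\eta4\big(|z|^2+K_m(z)\big),\qquad d=|m-p|+|z|.$$
Then $V_p\asymp d^2$ for small $z$.

**Lemma A.2 (Energy inequality).** *If $d\le\rho^{-1}$ and $Y(p)\succeq0$, then*
$$V_p(\theta')-V_p(\theta)\le2\langle v,m-p\rangle-c\,z^\top Y(p)z+Cd^2|z|^2+C|v|(|z|+d^2+|v|).$$

*Proof.* Write $\mathcal E=d^2|z|^2+|v|(|z|+d^2+|v|)$. By (4) and the choice of $K_m$, the second summand of $V_p$ changes by
$$\tfrac\eta4(|Tz|^2-|z|^2)+O(\mathcal E)=-\tfrac\eta2z^\top Yz+\tfrac\eta4|Yz|^2+O(\mathcal E).$$
We have $P(m-p)=m-p+O(d^2/\rho)$ and $\eta\,\partial G[m-p]=Y(p)-Y+O(d^2/\rho^2)$. So by (2), the first summand changes by
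$$2\langle v,m-p\rangle+\tfrac\eta2z^\top\big(Y-Y(p)\big)z+O(d|z||Yz|+\mathcal E).$$
The terms $z^\top Yz$ cancel. Next, $|Yz|\le|Y(p)z|+Cd|z|$. Since $0\preceq Y(p)\preceq(2-c)I$, we also have $|Y(p)z|^2\le(2-c)z^\top Y(p)z$. Young's inequality now gives
$$\tfrac\eta4|Yz|^2+Cd|z||Yz|\le\tfrac\eta4(2-c/2)\,z^\top Y(p)z+Cd^2|z|^2,$$
and the lemma follows. ∎

**Lemma A.3 (A stable point nearby).** *If $Y\succeq-\delta I$ with $0<\delta\le1/\rho$, there is $p\in\Gamma$ with $|p-m|\le C\rho\delta$ and $Y(p)\succeq\delta I$.*

*Proof.* For $m=(w,u)$, take $p=(w,u/\sqrt{1-\alpha})$. Then
$$Y(p)=(1-\alpha)Y+\alpha(2I-\eta G_w)\succeq(c\alpha-\delta)I.$$
Choose $\alpha=2\delta/c$. ∎

**Lemma A.4 (No escape).** *Let $\theta_s\in\mathcal R$, $\rho=\rho_s$ and $\rho^{-4}\le R\le\rho^{-2}$. Suppose that $|z_s|\le R$, $Y_s\succeq-(R/\rho)I$ and $\sum_{s\le i<t}|v_i|\le R$. Then*
$$|z_t|+|m_t-m_s|\le CR,\qquad\sum_{s\le i<t}|z_i|^2\le CR\rho.$$

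*Proof.* Take $p$ from Lemma A.3 with $\delta=R/\rho$. Suppose inductively that $d_i\le C_1R$ for $s\le i<t$. Since $R^2/\delta\le1/\rho$, the term $Cd^2|z|^2$ in Lemma A.2 is absorbed by $c\delta|z|^2/2$. Summing,
$$V_p(\theta_t)+\tfrac{c\delta}2\sum_{s\le i<t}|z_i|^2\le CC_1R^2.$$
So $d_t\le C\sqrt{C_1}R$, which is at most $C_1R$ if $C_1$ is a large constant. Both claims follow. ∎

Call a time $s$ *quiet* if $|z_s|\le\rho_s^{-4}$ and $Y_s\succeq-\rho_s^{-5}I$.

**Lemma A.5 (Quiet times recur).** *Let $s$ be quiet, $\theta_s\in\mathcal R$ and $\rho=\rho_s$. For $s\le t\le s+2\rho^{40}$,*
$$|z_t|\le C\rho_t^{-4},\qquad Y_t\succeq-C\rho_t^{-5}I.\tag{5}$$
*With conditional probability at least $1-e^{-\rho^2}$, some $t>s$ in this range is quiet.*

*Proof.* Since $|v|$ is exponentially small, Lemma A.4 applies on the whole range with $R=\rho^{-4}$. It gives (5) and $\sum|z_t|^2\le1$.

Let $n=\lceil\rho^8\rceil$, and take $n^4$ consecutive windows of $n$ steps after $s$. In one of them, $\sum|z_t|^2\le n^{-4}$. If this window starts at $b$, then by (2) its iterates stay in the ball $\mathcal B_b$ of radius $Cn^{-2}$ about $m_b$. The time $b$ is quiet unless
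$$\sigma:=\eta|G(m_b)|-1\ge1+\rho^{-5}/2.$$
So it suffices to bound, for each window, the probability that this inequality holds and the iterates stay in $\mathcal B_b$.

Condition on $\theta_b$ and on all $\zeta_t$ with $t>b$. On $\mathcal B_b$, each update map has Jacobian $W+O(n^{-2})$, where $W=I-\eta J(m_b)^\top J(m_b)$. We have $|W|=\sigma$ and $We=-\sigma e$ for some unit vector $e$.

Suppose two values of $\zeta_b$ differ by $\alpha e$ and both trajectories stay in $\mathcal B_b$. At the end of the window their distance is at least
$$|\alpha|\,e^{-|\theta_b|^2}\sigma^{n-2}\big(2-(1+Cn^{-2})^n\big).$$
This distance is at most $1$, and $\sigma^{n-2}\ge e^{\rho^3/3}$. Hence $|\alpha|\le e^{-\rho^3/4}$. By Fubini's theorem, the probability is at most $Ce^{-\rho^3/4}$. A union bound over the windows finishes the proof. ∎

Call a time *controlled* if $\theta_t\in\mathcal R$, $\rho_t\ge|\theta_0|/2$ and (5) holds.

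**Lemma A.6 (The margin increases).** *Let $\varrho=\rho_s$. Suppose every $i\in[s,t)$ is controlled, with $\varrho/2\le\rho_i\le2\varrho$. Put $S=\sum_{s\le i<t}\epsilon_i$. Then*
$$|m_t-m_s|\le C(S+\varrho^{-3}),\qquad\rho_t\ge\rho_s+cS-1,\tag{6}$$
$$\gamma(\theta_t)\ge\gamma(\theta_s)+c\sum_{s\le i<t}\frac{\epsilon_i}{\rho_i}\Delta_i^2-\frac C\varrho.\tag{7}$$
*Here $\Delta_i=|\nu_i-\gamma(\theta_i)m_i/\rho_i|$, and each $\nu=\nu_i$ has the form*
$$\nu=\nabla Q(p)-J(p)^\top\lambda-\varrho\nabla\langle Z,G\rangle(p),\qquad Z\succeq0,\quad\langle Z,Y(p)-\varrho^{-5}I\rangle=0,\tag{8}$$
*with $p\in\Gamma$, $|p-m_i|\le1$ and $|\lambda|+|Z|\le C$.*

*Proof.* Split $[s,t)$ into pieces on which $\sum|v_i|$ lies between $\varrho^{-3}/2$ and $\varrho^{-3}$, except that the last sum may be smaller. Lemma A.4 with $R=\varrho^{-3}$ gives the first part of (6), and also $\sum|z_i|^2\le C\varrho(S+\varrho^{-3})$. Summing (3) gives the second part. In particular,
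$$S\le C\varrho,\qquad\sum|z_i|^2\le C\varrho^2.\tag{9}$$

*The envelope.* Put $h=\varrho^{-3}$ and $\delta=\varrho^{-5}$, and define
$$M(\theta)=\max\Big\{Q(p)-\frac{V_p(\theta)}{2h}\ :\ p\in\Gamma,\ Y(p)\succeq\delta I,\ |p-m|\le1\Big\}.$$
By (5) and Lemma A.3, there is an admissible $p_0$ with $|p_0-m|\le Ch/\varrho$. Let $p$ be a maximizer. Comparing it with $p_0$ and using $|\nabla Q|\le C$ gives $|p-m|\le Ch$ and $M=q_{\min}+O(1)$. Set $\nu=(p-m)/h$.

*Multipliers.* We use the multiplier rule under Robinson's condition (Bonnans and Shapiro, 2000, Chapter 3). For the constraints $g=g^*$ and $Y\succeq\delta I$, it gives Lagrange multipliers at a local maximum whenever $J$ is onto and some $e\in\ker J$ has $Y+\partial Y[e]\succ\delta I$.

For $p=(w,u)$, take $e=(0,u/2)$. Then $Je=0$ and $Y(p)+\partial Y[e]=2I-\eta G_w\succeq cI$. This proves (8).

Pairing (8) with $e$ gives $\varrho\langle Z,G_u\rangle=\langle\nu,e\rangle\le C\varrho$. On the other hand,
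$$\eta\langle Z,G_u\rangle=\langle Z,2I-\eta G_w-\delta I\rangle\ge c\,\mathrm{tr}Z.$$
So $Z$ is bounded, and therefore so is $\lambda$.

*Two more pairings.* Pair (8) with $p$. Since $J(p)p=g^*$ and $G$ has degree zero, $\langle\nu,p\rangle=q_{\min}+O(1)$. Hence
$$|\nu|^2=\gamma(\theta)^2+\Delta^2+O(1/\varrho).$$
Next pair (8) with $p-p_0=h\nu+O(h/\varrho)$. We have $J(p)(p-p_0)=O(h^2/\varrho)$ and
$$\eta\langle Z,G(p)-G(p_0)\rangle=\langle Z,Y(p_0)-\delta I\rangle\ge0.$$
It follows that $\langle\nabla Q(p)-\nu,p-p_0\rangle\ge-Ch^2$. Therefore
$$\langle\nabla Q(p),\nu\rangle\ge|\nu|^2-C/\varrho.$$

*Monotonicity.* The point $p$ is also admissible for $\theta'$. Apply Lemma A.2, noting that $d^2\le Ch^2\ll\delta$ and $|z|\le Ch/\varrho$. We obtain
$$M'-M\ge\langle v,\nu\rangle-C\epsilon/\varrho\ge\epsilon\big(\gamma(\theta)^2+\Delta^2-C/\varrho\big).$$
Since $M/\rho=\gamma(\theta)+O(1/\varrho)$, combining this with (3) gives
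$$\frac{M'}{\rho'}-\frac M\rho=\frac{(M'-M)-(M/\rho)(\rho'-\rho)}{\rho'}\ge\frac{\epsilon\Delta^2-C\epsilon/\varrho-C|z|^2/\varrho^2}{\rho'}.$$
Summing and using (9) proves (7). ∎

**Proof of Theorem 4.1.** The initial conditions make time $0$ quiet and controlled, with $\gamma(\theta_0)\ge\gamma_0-C/|\theta_0|$. Apply Lemma A.5 at successive quiet times, until $t_*$ or until it first fails to produce a new quiet time. Divide time into stages, each ending when $\rho$ has doubled.

Within a stage, (6) gives $\rho_t\ge\varrho-1$. The errors $C/\varrho$ in (7) sum geometrically over the stages, so $\gamma(\theta_t)\ge\gamma_0-C/|\theta_0|$. By induction, all times before $t_*$ and before the first failure are controlled.

Since $\epsilon\ge e^{-C\varrho}$, (9) shows that a stage has at most $e^{C\varrho}$ steps. The probability of any failure is therefore at most $\sum_{\text{stages}}e^{C\varrho-\varrho^2/4}\le e^{-|\theta_0|}$. Assume from now on that there is none. Starting the stages at time $s$ gives (a).

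Suppose $t_*<\infty$. At time $t_*-1$, the shape is within $o(1)$ of $\partial\mathcal K$ as $\rho_*\to\infty$. The point $\theta/q_{\min}$ has norm at most $1/\gamma_0+o(1)$ and, by (5), satisfies the constraints of $(P_\eta)$ up to $o(1)$. Compactness gives (b).

Now let $t_*=\infty$. By (6), each stage has between $e^{c\varrho}$ and $e^{C\varrho}$ steps, so $\rho_t\asymp\log t$. Together with (5), this gives the growth rates and $\mathcal L\to0$. By (a), $\gamma(\theta_t)$ converges to some $\gamma_\infty>0$. By (6) and (7),
$$\sum_i\epsilon_i/\rho_i=\infty,\qquad\sum_i(\epsilon_i/\rho_i)\Delta_i^2<\infty.$$

Let $\theta_{t_k}/|\theta_{t_k}|\to\bar\theta$. Choose positive $\alpha_k\to0$ so that the second series has tail at most $\alpha_k^2$ from $t_k$ on. Before $\sum_{i\ge t_k}\epsilon_i/\rho_i$ passes $\alpha_k$, there is a time with $\Delta_i^2\le\alpha_k$. By (6), the directions at these times also converge to $\bar\theta$.

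Pass to a subsequential limit in (1) and (8). This gives
$$\gamma_\infty\bar\theta=\sum_j\mu_j\nabla q_j+J^\top\lambda-\nabla\langle Z,G\rangle\quad\text{at }\bar\theta,$$
where $Z\succeq0$, $\langle Z,Y(\bar\theta)\rangle=0$, and $\mu\ge0$ is supported on the smallest margins. By (5), $r(\bar\theta)=0$ and $Y(\bar\theta)\succeq0$. After rescaling the multipliers, $\bar\theta/\gamma_\infty$ is a KKT point.

Finally, pair the KKT equation with $(0,u)$. This gives $|u|^2=2\langle Z,G_u\rangle$, so $Z\neq0$. Hence $\eta|G|=2$ at every limit point. Since $\nabla^2\mathcal L(\theta_t)=J^\top J+o(1)$, the sharpness tends to $2/\eta$. ∎

## B Proof of Theorem 5.1

Let $\bar\theta=(\bar w,\bar u)=\Pi(\theta)$ be the nearest point of $\Gamma=\{z=0\}$. Put
$$\xi=\theta-\bar\theta,\qquad n=|\bar u|,\qquad a=\bar w/n.$$
The notation $\tilde O$ hides powers of $\log n$. All $o(\cdot)$ terms are uniform as $n\to\infty$. The symbol $\Delta$ now denotes an increment, and $\mathbb E$ is conditional on the past.

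Call a state *typical* if $\hat u\in\mathcal K$, $n\ge|u_0|/2$, $|\xi|^2\le\log^{3/2}n$, and:

- in Case U, $q_{\min}\ge\frac32\log n$ and $w\le2\log^2n$;
- in Case N, $1/K\le\bar w^2/n\le K$, for a constant $K$ fixed in Step 4.

The initial state is typical, with $|\xi_0|\le1$. We stop the process at the first atypical state, and show that with high probability this is time $t_*$.

In Case U we have $w\ge c\log n$, the quantities $a$ and $1/n$ agree up to logarithms, and $E=\tilde O(a^{3/2})$. In Case N we have $a\asymp1/\bar w\asymp n^{-1/2}$ and $E\le e^{-c\sqrt n}$.

### Step 1: One step of SGD

Write $J=J(\bar\theta)=(g^*/\bar w,\ a\hat J)$, where $\hat J=\partial\hat g(\bar u/n)$, and put $H=J^\top J$. The singular values of $J$ are of order $a$. The tangent space of $\Gamma$, with projector $P$, contains the codimension-one subspace
$$\mathcal T=\{(0,\tau):\hat J\tau=0\}.$$
Since $g=w\,\hat g(u)$,
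$$\partial^2g(\bar\theta)[\tau,\cdot]=\tfrac an\,\big(0,\ \partial\hat J[\tau]\big)\qquad\text{for }\tau\in\mathcal T.\tag{10}$$

In Case U, $\Gamma$ is the product of the $w$-axis with a cone. So $\bar w=w$, $\xi$ has no $w$-component, and $|\partial_u^kg|\le C_ka/n^{k-1}$. In Case N, $|\partial^2g|\le Ca^2$ and $|\partial^3g|\le Ca^4$. In both cases $|\partial^2\Pi|\le Ca$ and $z=J\xi+\tilde O(a^2)$.

Let $\chi$ be the gradient of the minibatch loss with respect to $g$ at fixed margins. Then
$$\Delta\theta=-\eta J(\theta)^\top\chi+v,\qquad v=\sum_j\epsilon_j\nabla q_j,\qquad0\le\epsilon_j\le Ce^{-q_j},\qquad\bar\epsilon_j:=\mathbb E\epsilon_j\ge ce^{-q_j}.$$
The vector $\chi$ is bounded. At $z=0$ and $E=0$, the gradient of one example's loss with respect to $r$ has mean zero and covariance $D$. Hence
$$\mathbb E\chi=J\xi+\tilde O(a^{3/2}),\qquad\mathbb E\chi\chi^\top=I/B+\tilde O(a).$$

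Put $\beta=v-\eta(J(\theta)-J)^\top\chi$. In Case U, the $w$-component of $\beta$ affects neither $\xi$ nor $\bar u$, so in this step we omit it from $\beta$ and from $\Delta\bar\theta$. Then $\beta=\tilde O(a^2)$ and $\mathbb E\beta=\tilde O(a^{5/2})$ in both cases.

Write $\xi=J^\top\lambda$, so that $\lambda=\tilde O(1/a)$. The point $\bar\theta+J^\top(\lambda-\eta\chi)$ projects to $\bar\theta$. Therefore
$$\Delta\bar\theta=\Pi_{\lambda-\eta\chi}\,\beta+\tilde O(a^5),\qquad\Pi_\lambda:=\partial\Pi(\bar\theta+J^\top\lambda)=\big(I+P(\lambda\cdot\partial^2g)P\big)^{-1}P.$$
The last formula follows by differentiating $\theta=\bar\theta+J(\bar\theta)^\top\lambda$ and applying $P$.

The matrix $\Pi_\lambda$ is symmetric and equals $P+\tilde O(a)$. It changes by $O(a^2)$ when $\lambda$ changes by $O(1)$. For unit $\tau\in\mathcal T$, (10) improves these bounds: $\Pi_\lambda\tau=\tau+\tilde O(1/n)$, with change $O(a/n)$. We obtain three estimates.

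First, $\Delta\bar\theta$ and $\Delta\xi+\eta J^\top\chi$ are $\tilde O(a^2)$, with means $\tilde O(a^{5/2})$. Consequently
$$\mathbb E\,\Delta(\xi\xi^\top)=-\eta\big(H\xi\xi^\top+\xi\xi^\top H\big)+\tfrac{\eta^2}BH+\tilde O(a^{5/2}).\tag{11}$$

Second, for unit $\tau\in\mathcal T$ we have $\langle\tau,\Delta\bar\theta\rangle=\tilde O(a/n)$ and
$$\mathbb E\langle\tau,\Delta\bar\theta\rangle=\langle\tau,\mathbb Ev\rangle-\eta(J\xi)^\top\partial^2g[\tau,\xi]+\tilde O(a^{5/2}/n).\tag{12}$$

Third, in Case N, (12) holds for every unit tangent vector, with error $\tilde O(a^{7/2})$.

### Step 2: Averaging over a window

Cut time into windows. A window starting at time $s$ has $T=\lceil a_s^{-5/2}\rceil$ steps. Put
$$A=\tfrac{\eta^2}B\sum_ta_t^2,$$
where the sum runs over the window. Up to logarithms, $A$ equals $a^{-1/2}$.

By the maximal Azuma inequality, a quantity with increments bounded by $b$ stays within $Cb\sqrt T\log n$ of its compensator throughout the window, except with probability $2e^{-\log^2n}$. We apply this to $\xi\xi^\top$, to $\bar u$, to the coordinates of $\bar u$ along $\mathcal T_s$, to $\bar w$ in Case N, and to the quantity $X$ of Step 3. For this purpose we also stop if $n$ changes by a factor of two within the window. Assume that these bounds hold.

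Then $\bar u$, and $\bar w$ in Case N, move by $\tilde O(1)$ during the window. So $\hat J$ and $\mathcal T$ vary by $\tilde O(1/n)$, while $J/a$ and $P$ vary by $\tilde O(a)$. In particular, the estimates of Step 1 remain valid for vectors $\tau$ fixed at time $s$.

Let $\Sigma=\eta\sum_ta_t^2\xi_t\xi_t^\top$ and $\hat H=H_s/a_s^2$. Summing (11) over a complete window gives
$$\hat H\Sigma+\Sigma\hat H=A\hat H+\tilde O(a^{-1/4}).$$
Moreover $P\Sigma=o(A)$, and $\hat H\succeq cI$ on the normal space. Hence
$$\Sigma=\tfrac A2(I-P)+o(A).\tag{13}$$
Now sum (12), using (10), (13) and $\langle\hat J,\partial\hat J[\tau]\rangle=\frac12\partial\phi[\tau]$. For unit $\tau\in\mathcal T_s$,
$$n\,\langle\tau,\bar u_{s+T}-\bar u_s\rangle=\sum_{t,j}\bar\epsilon_{j,t}\,q_{j,t}\,\partial\log\hat q_j[\tau]-\tfrac A4\partial\phi[\tau]+o(A),\tag{14}$$
with derivatives evaluated at $\bar u_s/n$.

The functions $\hat q_j$ and $\phi$ have degrees $0$ and $-2$. So the choice $\tau=\bar u_s/n$ gives
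$$\log(n_{s+T}/n_s)=\sigma\,(1+o(1)),\qquad\sigma:=A\phi/(2n^2).\tag{15}$$
In particular, a window raises $n^4$ by an amount of order $\sum_t\bar w_t^2$, which exceeds $T$.

**The oscillation stays small.** By (11), $\mathbb E\Delta|\xi|^2\le-ca^2|\xi|^2+Ca^2$. Also $\big|\Delta|\xi|^2\big|\le Ca(1+|\xi|)$. So for a small $c_1>0$,
$$\mathbb Ee^{c_1|\xi'|^2}\le e^{c_1|\xi|^2}+1.$$
Markov's inequality and a union bound show that, with probability $1-O(|u_0|^{-2})$, the stopped process satisfies $c_1|\xi_t|^2\le4\log(|u_0|+t)$ for all $t$. Since $t\le2n^4$, this gives
$$|\xi_t|^2\le C\log n_t.\tag{16}$$
After $k$ windows we have $n^4\ge n_0^4+k$. So the exceptional probabilities in Azuma's inequality also sum to $O(|u_0|^{-2})$.

### Step 3: The temperature in Case U

Let $X=w^2-|\xi|^2$. We have
$$\Delta w=-\eta z^\top\chi/w+\sum_j\epsilon_j\hat q_j.$$
The leading terms of $\Delta(w^2)$ and $\Delta|\xi|^2$ are $-2\eta z^\top\chi$ and $-2\eta(J\xi)^\top\chi$. They differ by $\tilde O(a^2)$, with mean $\tilde O(a^3)$. Also $(\Delta w)^2=o(a^2)$, because $|\xi|=o(w)$. Thus
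$$\Delta X=\tilde O(a^{3/2}),\qquad\mathbb E\Delta X=2\sum_j\bar\epsilon_jq_j-\tfrac{\eta^2}Ba^2\big(\phi+o(1)\big).\tag{17}$$
The martingale part of $X$ over a window is $\tilde O(a^{1/4})$. By (16), throughout the window,
$$w=\sqrt X+O(1),\qquad q_{\min}=\sqrt X\,\min_j\hat q_j(\bar u_s)+O(1).$$

The drift in (17) is at least $n^{-2}$ when $q_{\min}\le1.8\log n$. It is at most $-n^{-2}$ when $q_{\min}\ge3\log n$. So $X$ cannot fall by more than $o(1)$ while the first inequality holds, and cannot rise by more than $o(1)$ while the second holds. Neither inequality can hold for a whole window, since $X=\tilde O(1)$ and $Tn^{-2}\ge n^{0.4}$.

Initially $q_{\min}\ge2\log n-C$ and $w\le\log^2|u_0|$. It follows that the state remains typical until $t_*$, and that $w\asymp\log n$ after the first window.

Summing (17) over a complete window shows that the numbers
$$\mu_j=\frac2{A\phi}\sum_t\bar\epsilon_{j,t}\,q_{j,t}$$
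add up to $1+o(1)$. Since $\bar\epsilon_j\asymp e^{-q_j}$ and $w\ge c\log n$, they also satisfy $\mu_j\le Cn^{-c(\hat q_j-\min_i\hat q_i)}$. Normalize them to sum to one.

Let $p_k=\bar u/n\in\mathcal M$ at the start of window $k$. The component of $\bar u_{s+T}-\bar u_s$ normal to the cone is $\tilde O(1/n)=o(A/n)$. Hence (14) becomes
$$p_{k+1}=p_k+\sigma_k\Big(\sum_j\mu_j\nabla F_j(p_k)+o(1)\Big),\qquad\sum_j\mu_jF_j(p_k)\le F(p_k)+o(1),\tag{18}$$
where the gradients are taken along $\mathcal M$.

### Step 4: The temperature in Case N

Here $v$ is exponentially small. The tangent space of $\Gamma$ is the orthogonal sum of $\mathcal T$ and the line through
$$e=\big(1,\ -\tfrac n{\bar w}\hat J^+\hat g\big),$$
where $\hat J^+$ is the pseudoinverse. We have $|e|\asymp1$.

On $\Gamma$ we have $\mathrm{tr}\,G=|g^*|^2/\bar w^2+\bar w^2\phi(\bar u/n)/n^2$. By (13) and the third estimate of Step 1,
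$$\langle e,\bar\theta_{s+T}-\bar\theta_s\rangle=-\frac{\eta^2T}{4B}\,\partial(\mathrm{tr}\,G)[e]+o(Ta^3)=\frac{\eta^2T}{2B}\Big(\frac{|g^*|^2}{\bar w^3}-\frac{\bar w\phi}{n^2}\Big)+o(Ta^3).$$
The whole displacement is therefore $O(a^{1/2})$, and its component normal to $\Gamma$ is $O(a^2)=o(A/n)$.

So over a window, $\log\bar w$ rises by at least $cTa^4$ if $\bar w^4\phi\le|g^*|^2n^2/2$. It falls by at least as much if $\bar w^4\phi\ge2|g^*|^2n^2$. By (15), $\log n$ changes by only $O(Ta^6)$. The ratio $\bar w^2/n$ varies by $o(1)$ within a window. It therefore stays in $[2/K,K/2]$, if $K$ is large in terms of $\kappa$, $|g^*|$ and the range of $\phi$ on $\mathcal K$. Hence the state remains typical until $t_*$.

It remains to separate the motion along $e$ from the slower motion along $\mathcal T$. For a unit vector $y$ near $\mathcal M$, let $\mathcal G(y)$ be the time-one point of
$$\dot u=-\partial\hat g(u)^+\hat g(y),\qquad u(0)=y.$$
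This curve stays on the sphere, and $\hat g$ decreases linearly to zero along it. So $\mathcal G$ is a smooth retraction onto $\mathcal M$ that is constant on each such curve. In particular $\partial\mathcal G\,\hat J^+\hat g=0$, so $\mathcal G$ is insensitive to motion along $e$ to first order.

Put $p_k=\mathcal G(\bar u/n)$ at the start of window $k$. This point is within $O(a)$ of $\bar u/n$. Then (14) gives $p_{k+1}=p_k+\sigma_k\big(-\frac12\nabla\log\phi(p_k)+o(1)\big)$, which is again (18).

### Step 5: The limit points

In both cases, $\hat u_t=p_k+o(1)$ throughout window $k$, and $\sigma_k=o(1)$. Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ on which A4 still holds. For a small fixed $h$, put
$$M(p)=\max_{y\in\mathcal M\cap\mathcal K'}\Big\{F(y)-\frac{|y-p|^2}{2h}\Big\}.$$
Then $F\le M\le F+Ch$ on $\mathcal M\cap\mathcal K'$.

Let $y$ be a maximizer for $p_k$, and let $d=\sum_j\mu_j\nabla F_j(p_k)$. By (18) and Taylor's theorem,
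$$F(y)\le\sum_j\mu_jF_j(y)\le F(p_k)+\langle d,y-p_k\rangle+C|y-p_k|^2+o(1).$$
For $2Ch\le1$, this gives $\langle d,y-p_k\rangle\ge M(p_k)-F(p_k)-o(1)$. Using $y$ as a candidate for $p_{k+1}$, we get
$$M(p_{k+1})\ge M(p_k)+\frac{\sigma_k}h\big(M(p_k)-F(p_k)-o(1)\big).\tag{19}$$

The gap $M-F$ is continuous. In the interior of $\mathcal K'$ it vanishes only at critical points.

The critical values of $F$ form a null set. Indeed, a critical point and its multipliers form a critical point of the smooth map $(p,\mu)\mapsto\sum_j\mu_jF_j(p)$, defined on $\mathcal M$ times an open face of the simplex. The two values agree, so Sard's theorem applies.

Consequently, every interval contains a closed subinterval $I$ such that the gap is bounded below on $\{M\in I\}$ near $\mathcal K$. Once $n$ is large, (19) prevents $M(p_k)$ from crossing $I$ downward.

Choose $h$ with $Ch\le\kappa/4$. Choose finitely many such intervals $I$ so that every interval of length $\kappa/2$ in the range of $M$ contains one. This proves the inequality for $F$ in (a). The bound on the loss follows from $z=\tilde O(a)$ and $E=o(1)$. At a finite exit time, $\hat u$ is within $o(1)$ of $\mathcal M\cap\partial\mathcal K$, so (b) follows from (a).

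Now let $t_*=\infty$. Then $n\to\infty$, so $\mathcal L\to0$, and $\sum_k\sigma_k=\infty$ by (15). No interval is crossed downward infinitely often, so $M(p_k)$ converges.

Suppose a limit point of $p_k$ had a positive gap. Since $|p_{k+1}-p_k|\le C\sigma_k$, each visit near that point would raise $M$ by a fixed amount, by (19). This contradicts convergence. Hence every limit point is critical.

Finally, $n_t^4\asymp\sum_{i<t}\bar w_i^2$ for large $t$. Combining this with $w\asymp\log n$ in Case U, and with $w^2\asymp n$ in Case N, gives the stated growth rates. ∎
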